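\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\iver}[1]{[\![#1]\!]}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\mathrm{clamp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ada}{\textsc{AdaBoost}}
\newcommand{\cb}{\textsc{ClampBoost}}
\title{The Precision of Boosting with Clamped Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A boosted classifier is evaluated by adding many weak votes in a register. Nock, Amid and Warmuth showed that their tempered version of \ada{} keeps its guarantee when this register is clamped after every addition. This bounds the range of the register, but not its number of bits. We determine how many distinct levels the register needs. To turn edge $\gamma$ into error $\varepsilon$, it is necessary and sufficient to have $(1+o(1))\log(1/\varepsilon)/\log\frac{1+\gamma}{1-\gamma}$ levels. For small $\gamma$, this is about $4/\gamma$ times fewer than without clamping. Our algorithm reaches this precision while keeping \ada's rate of convergence. Our lower bound allows any number of additions, any coefficients, and unlimited reuse of the weak hypotheses. This law holds for every base class of infinite VC dimension. For every other base class, a \textit{constant} number of bits suffices, whatever $\gamma$ and $\varepsilon$, which is false without clamping. In particular, a vote of decision stumps in $\mathbb{R}^d$ can be rewritten exactly, in polynomial time, as a clamped sum on $O(\log d)$ bits.
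\end{abstract}

\section{Introduction}

\ada{} turns weak hypotheses with edge $\gamma$ into a classifier with error $\varepsilon$ in $O(\gamma^{-2}\log(1/\varepsilon))$ rounds \cite{fs}, and this number of rounds is optimal \cite{freund}. The numerical cost of boosting is less well understood. The votes have to be accumulated somewhere, and their sum grows with the ensemble.

Nock, Amid and Warmuth \cite{naw} took up such numerical questions with $t$-\ada. One of its outputs is a \textit{clamped} linear separator, in which the running sum is brought back into a fixed interval after each addition. Their analysis gives it the same error bound as the ordinary sum. However, the range of a classifier can be changed at will by rescaling. The quantity that costs bits is the ratio of range to resolution, that is, the number $N$ of \textit{levels} of the register. On a grid, a clamped sum is exactly the saturating addition of fixed-point hardware. How small can $N$ be, and how much does clamping help?

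\textbf{In this paper}, we answer both questions, with the exact leading constants. For general weak learners, the number of levels needed as $\varepsilon\to0$ is asymptotic to
\[
\frac{\log(1/\varepsilon)}{\log\frac{1+\gamma}{1-\gamma}}\approx\frac{\log(1/\varepsilon)}{2\gamma}\ \text{ with clamping},\qquad
\frac{2\log(1/\varepsilon)}{\log\frac{1}{1-\gamma^2}}\approx\frac{2\log(1/\varepsilon)}{\gamma^2}\ \text{ without}
\]
(Theorem \ref{th-law}). Clamping thus halves the number of bits due to the weakness of the hypotheses. The main difficulty is the lower bound. A clamped sum may use a hypothesis many times, and can then compute functions that are far from linear. We show that this does not improve on a plain saturating counter, however long the sum.

\textbf{We then show} that reuse changes the answer completely for simple base classes. If the class has dual VC dimension $d^*<\infty$, every ensemble built on it equals a clamped sum with $O(d^{*2})$ levels, regardless of its size and of its coefficients (Theorem \ref{th-vc}). So there are exactly two kinds of base classes: those of finite VC dimension can be boosted at constant precision, and all others obey the law above. The length of the constant-precision sum must in general be exponential in $d^*$ (Theorem \ref{th-length}), but it is polynomial for decision stumps (Theorem \ref{th-stumps}). All proofs are in the Appendix.

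\section{Related work}

The clamped separators of \cite{naw} are our starting point. Truncation after each update also appears in agnostic boosting \cite{feldman}, and Nock and Williamson \cite{nw} give a boosting algorithm in integer arithmetic, with lossless or quantized weights on the examples. We know of no earlier lower bound on the precision of a clamped ensemble. Our algorithm uses the potentials of boost-by-majority and drifting games \cite{freund,drift}, and our hard instance uses the independent weak hypotheses of \cite{freund}. Alon, Gonen, Hazan and Moran \cite{aghm} showed that for VC classes, nonlinear aggregation saves rounds. We find that it also saves precision.

Aggregating independent weak hypotheses amounts to finding the direction of a coin's bias. Hellman and Cover \cite{hc} proved that the optimal error of a time-invariant automaton with $N$ states, reading each toss once, is $1/(1+(\frac{1+\gamma}{1-\gamma})^{N-1})$. We obtain the same exponent, but their converse does not apply here. It fails for time-varying automata, for which a constant number of states suffices \cite{cover}; see \cite{bv,bgz} for the role of the number of tosses. With rereading, five states even compute the majority in polynomial length \cite{barrington}. A clamped sum is both time-varying and rereading, so our lower bound has to use the fact that it only adds.

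To do so, we use a pathwise form of Siegmund's duality between reflection and absorption \cite{siegmund}, which links clamped sums to decision lists \cite{rivest,cmms}. We then encode random restrictions as in Razborov's proof of the switching lemma \cite{razborov}. Lovett, Wu and Zhang \cite{lwz} studied decision lists of bounded width under such restrictions. Our rules can involve far more than $N$ variables, and we control them with the contraction principle \cite{lt}. Theorem \ref{th-vc} rests on the teaching bound of Hu, Wu, Li and Wang \cite{hwlw}. The use of residues in Theorem \ref{th-stumps} follows the simulation of large weights in threshold circuits \cite{ghr}.

\section{Definitions}

We write $[n]=\{1,\dots,n\}$, $\iver{\cdot}$ for the indicator of a predicate and $\log$ for the natural logarithm, and we set $\sign(0)=1$. For $\gamma\in(0,1)$, let
\[
R=R(\gamma)=\frac{1+\gamma}{1-\gamma}.
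\]
A base class is a set $\cH\subseteq\{-1,1\}^{\cX}$. Its dual VC dimension $d^*$ is the supremum of the $n$ for which some $n$ hypotheses of $\cH$ take all $2^n$ sign patterns on $\cX$. It is finite iff the VC dimension is \cite{assouad}. A sample $\cS=\{(\ve{x}_i,y_i):i\in[m]\}$ has labels $\pm1$ and may contain repetitions. The empirical risk of $f$ is $F(f,\cS)=\frac1m\sum_i\iver{f(\ve{x}_i)\ne y_i}$.

\begin{definition}
A $\gamma$-instance over $\cH$ is a sample $\cS$ and a finite set $\cG\subseteq\cH$ such that, for every distribution $\ve{p}$ on $[m]$, some $h\in\cG$ has edge $\sum_ip_iy_ih(\ve{x}_i)\ge\gamma$.
\end{definition}
The set $\cG$ holds the hypotheses that the weak learner may return. A \textit{term} over $\cG$ is a function $v(\ve{x})=\beta+\alpha\iver{h(\ve{x})=1}$ with $h\in\cG$ and $\alpha,\beta\in\mathbb{Z}$.

\begin{definition}
Let $N\ge2$ and $\cl(z)=\min\{N-1,\max\{0,z\}\}$. An $N$-level clamped separator of length $J$ over $\cG$ consists of an initial level $s_0\in\{0,\dots,N-1\}$, a threshold $\theta\in[N-1]$ and terms $v_1,\dots,v_J$. It computes
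\[
s_j(\ve{x})=\cl\big(s_{j-1}(\ve{x})+v_j(\ve{x})\big),\quad j\in[J],
\]
and predicts $\sign(s_J(\ve{x})-\theta)$. It is overflow-free on $\cS$ if, on the examples of $\cS$, the clamp never changes its argument.
\end{definition}
The register uses $\lceil\log_2N\rceil$ bits. A hypothesis may occur in any number of terms. On its sample, an overflow-free separator is an ordinary linear separator.

\begin{definition}
The precision $N_{\cH}(\gamma,\varepsilon)$ is the least $N\ge2$ such that every $\gamma$-instance $(\cS,\cG)$ over $\cH$ admits an $N$-level clamped separator $f$ over $\cG$ with $F(f,\cS)\le\varepsilon$. We define $N^{\mathrm{lin}}_{\cH}(\gamma,\varepsilon)$ in the same way with overflow-free separators.
\end{definition}
No limit is put on length or training time, so a lower bound on the precision applies to all algorithms.

\section{Clamped summation as a sequential test}

An \textit{exit walk} is a constant $W_0\in[N-1]$ followed by functions $W_k=W_{k-1}+v'_k$, where the $v'_k$ are finitely many terms. No clamping is applied. We require that for each $\ve{x}$, some $W_k(\ve{x})$ lies outside $[N-1]$. At the first such $k$, the walk predicts $1$ if $W_k(\ve{x})\ge N$ and $-1$ if $W_k(\ve{x})\le0$.

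\begin{lemma}\label{lem-dual}
A clamped separator makes the same predictions as the exit walk with $W_0=N-\theta$ and terms $v_J,v_{J-1},\dots,v_1,s_0,-N$. Conversely, an exit walk makes the same predictions as the clamped separator with its terms reversed, $\theta=N-W_0$ and any $s_0$.
\end{lemma}
(Proof in Appendix, Section \ref{p-dual}) Read backwards, a clamped sum is thus a test that stops as soon as the evidence crosses a barrier. If it does not stop, it can subtract the evidence and try something else. This yields decision lists.

A \textit{rule of size $q$ and span $\tau+B$} is an instruction ``if $\ell(\ve{x})\ge\tau$, predict $y$'', where $\tau,B\ge0$ are integers and $\ell\ge0$ is an ordered sum of $q$ terms whose partial sums at any $\ve{x}$ lie in $[-B,\ell(\ve{x})]$. For example, a conjunction of $k$ conditions $h(\ve{x})=\pm1$ gives a rule of size and span $k$. A list of rules predicts according to the first rule that fires.

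\begin{lemma}\label{lem-rules}
Consider a list of $T$ rules, of size at most $q$ and span at most $N-1$, in which some rule fires on every $\ve{x}$. It is computed by an $N$-level clamped separator of length at most $(2q+1)T$ over the same hypotheses.
\end{lemma}
(Proof in Appendix, Section \ref{p-dual})

\section{Boosting with an optimal number of levels}

\paragraph{The algorithm and its convergence} Fix $N$, $\gamma$ and a number of rounds $J$, and let $\theta=\lfloor N/2\rfloor$. At round $j$, a vote $b\in\{-1,1\}$ moves the register from level $s$ to
\[
T_j(s,b)=\cl\big(s+\iver{b=1}-\iver{J-j\text{ is even}}\big).
\]
The alternating offset makes each vote worth half a level. We define potentials by $\Phi_J(s,y)=\iver{\sign(s-\theta)\ne y}$ and
\begin{equation}\label{eq-phi}
\Phi_{j-1}(s,y)=\frac{1+\gamma}2\,\Phi_j(T_j(s,y),y)+\frac{1-\gamma}2\,\Phi_j(T_j(s,-y),y),
\end{equation}
and weights by
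\begin{equation}\label{eq-w}
w_j(s,y)=\Phi_j(T_j(s,-y),y)-\Phi_j(T_j(s,y),y)\quad(\ge0).
\end{equation}
These tables do not depend on the data. The only state that Algorithm \ref{algo} keeps for an example is its register.

\begin{algorithm}[t]
\caption{\cb$(\cS,N,\gamma,J)$}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} sample $\cS$, number of levels $N$, edge $\gamma$, number of rounds $J$;
\STATE \textbf{Output:} the clamped separator with $s_0=\theta$ and $v_j=\iver{h_j=1}-\iver{J-j\text{ is even}}$;
\STATE Step 1: set $s_{0i}=\theta$ for all $i\in[m]$;
\STATE Step 2: for $j=1,\dots,J$
\STATE \hspace{1cm} Step 2.1: set $p_{ji}\propto w_j(s_{(j-1)i},y_i)$ (uniform if all these weights vanish);
\STATE \hspace{1cm} Step 2.2: obtain $h_j$ from the weak learner on $(\ve{p}_j,\cS)$;
\STATE \hspace{1cm} Step 2.3: set $s_{ji}=T_j(s_{(j-1)i},h_j(\ve{x}_i))$ for all $i\in[m]$.
\end{algorithmic}
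\end{algorithm}

\begin{theorem}\label{th-upper}
If each $h_j$ has edge at least $\gamma$ under $\ve{p}_j$, then the output $f$ of \cb{} satisfies
\[
F(f,\cS)\le(1-\gamma^2)^{J/2}+R^{-(N-1)}.
\]
\end{theorem}
(Proof in Appendix, Section \ref{p-upper}) The first summand is \ada's bound. The second is a floor that comes from the finite register.

\paragraph{The floor cannot be avoided} For $y=\pm1$, let $\mu_y$ be the distribution on $\{-1,1\}^n$ whose coordinates are independent with mean $\gamma y$. The \textit{coin distribution} with bias $\gamma$ draws $y$ uniformly and then $\ve{x}\sim\mu_y$. The weak hypotheses are the coordinates.

\begin{theorem}\label{th-lower}
Let $\gamma\in(0,1)$, $N\ge2$, $\Lambda=N\log R$ and $c_\gamma=(\log R)/\gamma$. For every $n$, every $N$-level clamped separator over the coordinates, of any length, errs on the coin distribution with probability at least
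\[
E(N,\gamma)=\exp\left(-\Lambda-7\sqrt{c_\gamma(\Lambda+2)\log(8\Lambda+8)}\right).
\]
\end{theorem}
(Proof in Appendix, Section \ref{p-lower}) We have $2\le c_\gamma\le2\log3$ for $\gamma\le1/2$, so the floor is $R^{-(1+o(1))N}$ as $\Lambda\to\infty$.

The proof hides a $\gamma$ fraction of the votes and finds the first step at which the hidden votes could make the exit walk stop. It sets those that have a positive coefficient at that step in favor of the resulting prediction, and all the others against it. This produces an input on which the prediction is known, and which is not much less likely under the opposite label. The loss in likelihood is governed by an \textit{unweighted} sum of votes, whereas the register only limits a \textit{weighted} sum. Since the coefficients are integers, the former is a contraction of the latter. This comparison does not depend on the number of steps.

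\paragraph{The precision of boosting} Theorems \ref{th-upper} and \ref{th-lower} give our main result.

\begin{theorem}\label{th-law}
Let $\cH$ have infinite VC dimension and let $L=\log(1/\varepsilon)$. As $\varepsilon\to0$, uniformly in $\gamma\in(0,1/2]$,
\[
N_{\cH}(\gamma,\varepsilon)=\left(1+O\left(\sqrt{\frac{\log L}{L}}\right)\right)\cdot\frac{L}{\log\frac{1+\gamma}{1-\gamma}}.
\]
In contrast, for each fixed $\gamma$, $N^{\mathrm{lin}}_{\cH}(\gamma,\varepsilon)=(1+o(1))\cdot2L/\log\frac1{1-\gamma^2}$.
\end{theorem}
(Proof in Appendix, Section \ref{p-law}) This determines $\log_2N_{\cH}$ up to an additive $o(1)$. Moreover, \cb{} reaches this precision in $\lceil2\gamma^{-2}\log(2/\varepsilon)\rceil$ rounds and uses the hypothesis of each round once. Further rounds do not reduce the precision to leading order.

\section{Constant precision for simple base classes}

\paragraph{Classes of finite VC dimension} The coin distribution needs many hypotheses that take all sign patterns. This is the only obstacle to constant precision.

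\begin{theorem}\label{th-vc}
Let $\cH$ have dual VC dimension $1\le d^*<\infty$, and let $N=40d^{*2}$. For all $h_1,\dots,h_J\in\cH$ and all $A:\{-1,1\}^J\to\{-1,1\}$, the classifier $A(h_1,\dots,h_J)$ is equal on $\cX$ to an $N$-level clamped separator over $\{h_1,\dots,h_J\}$ of length at most $2N(J+1)^{d^*}$. Furthermore,
\[
N_{\cH}(\gamma,0)\le40d^{*2}\ \text{ for all }\gamma,\qquad N_{\cH}(\gamma,0)>d^*/2\ \text{ for }\gamma\le1/d^*.
\]
\end{theorem}
(Proof in Appendix, Section \ref{p-vc}) Together with Theorem \ref{th-law}, this shows that \textit{the precision of a base class is bounded if and only if its VC dimension is finite}. The new classifier is the same function as the old one, so it inherits all of its generalization guarantees.

Clamping is essential here. A decision stump on $\mathbb{R}^d$ is a hypothesis $\pm\sign(x_i-a)$. Label the grid $[K]^2$ by $\sign(x_1-x_2)$. On the grid, $2(x_1-x_2)+1$ is a sum of $2K-1$ stumps, so by averaging we have a $\gamma$-instance with $\gamma=1/(2K-1)$. An overflow-free separator computes some $g(x_1)+g'(x_2)$. To be correct on all the points $(k,k)$ and $(k-1,k)$, it needs $g$ to be strictly increasing, and hence needs $K>1/(2\gamma)$ levels.

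\paragraph{The price in length} The exponential dependence on $d^*$ in Theorem \ref{th-vc} is necessary.

\begin{theorem}\label{th-length}
Let $\gamma\le1/4$, $0<\varepsilon\le E(N,2\gamma)/4$ and $n=\lceil2\gamma^{-2}\log(1/\varepsilon)\rceil$. For every integer $d\ge1$, there is a $\gamma$-instance over a class with $d^*\le d$ on which every $N$-level clamped separator with risk at most $\varepsilon$ has length at least $\varepsilon2^{d}/(2\log(4nN^2))-1$.
\end{theorem}
(Proof in Appendix, Section \ref{p-length}) The assumption holds whenever $\varepsilon$ is below an absolute constant and $N\le\log(1/\varepsilon)/(5\gamma)$. For stumps, this price can be avoided.

\begin{theorem}\label{th-stumps}
Let $h_1,\dots,h_J$ be decision stumps on $\mathbb{R}^d$, $d\ge2$, not necessarily distinct. The vote $\sign(\sum_jh_j)$ is equal on $\mathbb{R}^d$ to a $2d^5$-level clamped separator over the same stumps, which can be constructed in time polynomial in $d$ and $J$.
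\end{theorem}
(Proof in Appendix, Section \ref{p-stumps}) Boost-by-majority \cite{freund} returns such a vote with $J=O(\gamma^{-2}\log(1/\varepsilon))$. Stumps can therefore be boosted in polynomial time into a classifier whose register has at most $5\log_2d+2$ bits, for any $\gamma$ and $\varepsilon$.

\section{Discussion: range versus resolution}

The clamped output of $t$-\ada{} lives in $[-\delta,\delta]$ with $\delta=1/(1-t)$ \cite{naw}. Suppose its weak hypotheses are binary and it is evaluated on a grid of step $\eta$ dividing $\delta$. It is then a clamped separator with $N=2\delta/\eta+1$. By Theorem \ref{th-law}, guaranteeing risk $\varepsilon$ for general weak learners requires
\[
\eta\le\frac{(2+o(1))\log R}{(1-t)\log(1/\varepsilon)},
\]
however the coefficients are chosen. Lowering $t$ shrinks the range and the largest admissible step in the same proportion. Stochastic rounding does not help: once the random offsets are fixed we get an ordinary clamped separator, and the hard distribution does not depend on them.

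Our results concern the register of the classifier. The weight tables of \cb{} are real-valued, and Theorems \ref{th-vc} and \ref{th-stumps} convert an ensemble after it has been trained.

\section{Conclusion}

Clamping after each addition lowers the precision of boosting from order $\gamma^{-2}\log(1/\varepsilon)$ to order $\gamma^{-1}\log(1/\varepsilon)$ levels in general, and to a constant for VC classes. Two gaps remain. We do not know whether the error floor is $R^{-N}$ up to a constant factor. We also do not know the exact order of the precision between $d^*$ and $d^{*2}$. The teaching bound that we use was recently shown to be tight \cite{rtd}, so a smaller bound would need another construction.

\newpage
\appendix
\renewcommand\thesection{\Roman{section}}
\setcounter{lemma}{0}
\renewcommand\thelemma{\Alph{lemma}}
\begin{center}\Huge Appendix\end{center}

\noindent Lemmas that appear only in the Appendix are labelled by letters.

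\section*{Table of contents}
\noindent\textbf{Probabilistic tools} \hrulefill\ Pg \pageref{tools}\\
\noindent\textbf{Proofs} \hrulefill\ Pg \pageref{proofs}

\section{Probabilistic tools}\label{tools}

Besides the Chernoff and Hoeffding bounds, we use the following facts.
\begin{itemize}
\item[(T1)] (Paley--Zygmund, with $\E(\ve{a}^\top\ve{x})^4\le3\|\ve{a}\|_2^4$.) For uniform $\ve{x}\in\{-1,1\}^n$, we have $\Pr[|\ve{a}^\top\ve{x}|\ge\|\ve{a}\|_2/2]\ge3/16$.
\item[(T2)] (Efron--Stein \cite[Theorem 3.1]{blm}.) If $Z$ is a function of independent variables and $Z^{(i)}$ is obtained by resampling the $i$th one, then $\mathrm{Var}\,Z\le\sum_i\E\max\{0,Z-Z^{(i)}\}^2$.
\item[(T3)] (Cantelli.) If $\Pr[Z>z]\le\pi<1$, then $\E Z\le z+\sqrt{\pi\,\mathrm{Var}\,Z/(1-\pi)}$.
\item[(T4)] (\cite[Theorem 6.10]{blm}, rescaled.) If $U$ is a convex function of independent variables in $[-1,1]$ and is $C$-Lipschitz for the Euclidean norm, then $\Pr[U>\E U+r]\le\exp(-r^2/(8C^2))$ for $r>0$.
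\item[(T5)] (Contraction \cite{lt}.) Let $\varphi$ be $1$-Lipschitz and let the $\xi_i$ be independent uniform signs. For any reals $b_k$ and $a_{ki}$, with finitely many indices,
\[
\E\max_k\Big(b_k+\sum_i\xi_i\varphi(a_{ki})\Big)\le\E\max_k\Big(b_k+\sum_i\xi_ia_{ki}\Big).
\]
\end{itemize}
This form of (T5), with offsets, follows by removing $\varphi$ from one coordinate at a time while conditioning on the others. For a single coordinate and any $k,l$, we have $b_k+\varphi(a_k)+b_l-\varphi(a_l)\le b_k+b_l+|a_k-a_l|\le\max_j(b_j+a_j)+\max_j(b_j-a_j)$.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemmas \ref{lem-dual} and \ref{lem-rules}}\label{p-dual}

\paragraph{Lemma \ref{lem-dual}} For $\tau\in[N-1]$, we have $\cl(z)\ge\tau$ iff $z\ge\tau$. Hence $s_j\ge\tau$ iff $s_{j-1}\ge\tau-v_j$. By induction, for $k\le J$ and as long as $W_0,\dots,W_{k-1}\in[N-1]$,
\[
s_J\ge\theta\iff s_{J-k}\ge N-W_k.
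\]
The right-hand side is true if $W_k\ge N$ and false if $W_k\le0$. So the predictions agree when the walk exits within $J$ steps, whatever $s_0$ is. This already proves the converse statement.

If there is no exit within $J$ steps, the separator predicts $1$ iff $W_J+s_0\ge N$. In that case the walk exits at the top at step $J+1$. Otherwise $W_{J+1}\in[N-1]$, and it exits at the bottom at step $J+2$.

\paragraph{Lemma \ref{lem-rules}} We build an exit walk from $W_0=1$. Between rules, its position will not depend on $\ve{x}$. For a rule with $y=1$, move to $N-\tau$ with a constant term, then add the terms of $\ell$ in order. The walk stays at or above $N-\tau-B\ge1$. It reaches $N$ or more iff some partial sum, possibly empty, is at least $\tau$, which happens iff $\ell(\ve{x})\ge\tau$. Then subtract the terms in reverse order. This retraces the same positions and returns to $N-\tau$.

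For $y=-1$, use the mirror image under $W\mapsto N-W$. Each rule takes at most $2q+1$ terms, and Lemma \ref{lem-dual} concludes.

\subsection{Proof of Theorem \ref{th-upper}}\label{p-upper}

\textbf{Step 1: the potential does not increase.} The map $T_j$ is nondecreasing in both arguments. By backward induction, $\Phi_j(\cdot,1)$ is nonincreasing and $\Phi_j(\cdot,-1)$ is nondecreasing, so $w_j\ge0$. Checking the cases $b=y$ and $b=-y$ in \eqref{eq-phi} and \eqref{eq-w} gives
\[
\Phi_j(T_j(s,b),y)=\Phi_{j-1}(s,y)-\tfrac12\,w_j(s,y)\,(yb-\gamma).
\]
We sum over the examples with $b=h_j(\ve{x}_i)$. By the edge assumption, $\sum_i\Phi_j(s_{ji},y_i)$ is nonincreasing in $j$. Therefore $F(f,\cS)\le\max_y\Phi_0(\theta,y)$.

\medskip\noindent\textbf{Step 2: the initial potential.} By \eqref{eq-phi}, $\Phi_0(\theta,y)$ is the probability that the separator does not predict $y$ when its $J$ votes are independent with mean $\gamma y$. Let $X_k$ be the sum of the last $k$ votes. Since $X_k$ has the parity of $k$, the walk of Lemma \ref{lem-dual} is
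\[
W_k=N-\theta+\frac{X_k-\iver{k\text{ is odd}}}2=N-\theta+\lfloor X_k/2\rfloor,\qquad k\le J.
\]
An exit at the top requires $X_k\ge2\theta\ge N-1$. An exit at the bottom requires $X_k\le1-2(N-\theta)\le-(N-1)$. If there is no exit within $J$ steps, the prediction is $\sign(X_J)$, because $s_0=\theta$. So an error implies that $yX_k\le-(N-1)$ for some $k$, or that $yX_J\le0$.

The process $R^{-yX_k}$ is a nonnegative martingale started at $1$, so the first event has probability at most $R^{-(N-1)}$. The second has probability at most $\E R^{-yX_J/2}=(1-\gamma^2)^{J/2}$. This proves Theorem \ref{th-upper}.

\subsection{Proof of Theorem \ref{th-lower}}\label{p-lower}

Let $f$ be the separator. Its error probability is $\varepsilon=\frac12\sum_{\ve{x}}\mu_{-f(\ve{x})}(\ve{x})$. By Lemma \ref{lem-dual}, it is computed by an exit walk
\begin{equation}\label{eq-walk}
W_k(\ve{x})=b_k+\tfrac12\,\ve{a}_k^\top\ve{x},\qquad\ve{a}_k\in\mathbb{Z}^n,\quad\ve{a}_0=\ve{0},
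\end{equation}
where $\ve{a}_k$ and $\ve{a}_{k-1}$ differ in at most one coordinate. Let $P_k=\{i:a_{ki}>0\}$.

Draw $\ve{\rho}\in\{-1,0,1\}^n$ with independent coordinates, each equal to $0$ with probability $\gamma$ and to each of $\pm1$ with probability $(1-\gamma)/2$. Note that $-\ve{\rho}$ has the same law as $\ve{\rho}$. A \textit{completion} of $\ve{\rho}$ replaces its zeros by signs.

Let $\kappa=\kappa(\ve{\rho})\ge1$ be the first $k$ such that some completion $\ve{x}$ has $W_k(\ve{x})\notin[N-1]$. Let $\sigma=\sigma(\ve{\rho})$ be $1$ if some completion has $W_\kappa(\ve{x})\ge N$, and $-1$ otherwise. Finally, let
\[
U_k(\ve{\rho})=\sum_{i\in P_k}\big(\rho_i+\iver{\rho_i=0}\big).
\]

\subsubsection{Encoding restrictions as errors}

\begin{lemma}\label{lem-enc}
For every real $u$, $\Pr[U_{\kappa(\ve{\rho})}(\sigma(\ve{\rho})\ve{\rho})\le u]\le2\varepsilon R^u$.
\end{lemma}
\begin{proof}
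Let $\psi(\ve{\rho})$ be the completion that puts $\sigma$ in the zeros inside $P_\kappa$ and $-\sigma$ in all other zeros. It maximizes $\sigma W_\kappa$ among completions, and no completion exits before step $\kappa$. So on the input $\ve{x}=\psi(\ve{\rho})$, the walk exits exactly at step $\kappa$, and $f(\ve{x})=\sigma$. In particular, $\ve{x}$ determines $\kappa$ and $\sigma$. It also determines
\[
U_\kappa(\sigma\ve{\rho})=\sigma\sum_{i\in P_\kappa}x_i.
\]
Now fix $\ve{x}$ in the image of $\psi$, with its values of $\kappa$ and $\sigma$. Every preimage becomes $\ve{x}$ when its zeros are filled with one fixed pattern, namely $\sigma$ on $P_\kappa$ and $-\sigma$ elsewhere. Filling the random $\ve{\rho}$ with this pattern gives independent signs, with mean $\gamma\sigma$ on $P_\kappa$ and $-\gamma\sigma$ elsewhere. Hence
\[
\Pr[\psi(\ve{\rho})=\ve{x}]\le\prod_{i\in P_\kappa}\frac{1+\gamma\sigma x_i}2\prod_{i\notin P_\kappa}\frac{1-\gamma\sigma x_i}2=\mu_{-f(\ve{x})}(\ve{x})\cdot R^{\,\sigma\sum_{i\in P_\kappa}x_i}.
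\]
Summing over the $\ve{x}$ whose exponent is at most $u$ proves the lemma.
\end{proof}

It remains to show that the event of Lemma \ref{lem-enc} is not too unlikely for some $u$ close to $N$. Fix $\zeta\in(0,1/16]$. Let $K\ge1$ be the least integer with $\Pr[\kappa\le K]\ge\zeta$, and let
\[
M=(1+7\sqrt\zeta)(N-1).
\]

\subsubsection{The register limits the weighted sums}

Define
\[
Z(\ve{\rho})=\max_{0\le k<K}\ \max_{\ve{x}\text{ completing }\ve{\rho}}|\ve{a}_k^\top\ve{x}|=\max_{0\le k<K}\Big(|\ve{a}_k^\top\ve{\rho}|+\sum_{i:\rho_i=0}|a_{ki}|\Big).
\]

\begin{lemma}\label{lem-z}
$\E Z\le M$, and $|P_k|\le M/\gamma$ for all $k<K$.
\end{lemma}
\begin{proof}
Suppose that $\kappa(\ve{\rho})\ge K$ and $\kappa(-\ve{\rho})\ge K$. If $\ve{x}$ completes $\ve{\rho}$, then $-\ve{x}$ completes $-\ve{\rho}$. So for $k<K$, both $W_k(\ve{x})$ and $W_k(-\ve{x})$ lie in $[N-1]$, and their difference is $\ve{a}_k^\top\ve{x}$. Since $\Pr[\kappa<K]<\zeta$, we obtain
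\begin{equation}\label{eq-tail}
\Pr[Z>N-1]\le2\zeta\le1/8.
\end{equation}
Filling the zeros of $\ve{\rho}$ with fair signs gives a uniform $\ve{x}$ with $|\ve{a}_k^\top\ve{x}|\le Z$ for $k<K$. As $3/16>1/8$, (T1) and \eqref{eq-tail} force $\|\ve{a}_k\|_2\le2(N-1)$ for all $k<K$.

Let $(k,\ve{x})$ attain the maximum in $Z(\ve{\rho})$. After $\rho_i$ is resampled, changing at most $x_i$ gives a completion again, so $Z-Z^{(i)}\le2|a_{ki}|$. By (T2), $\mathrm{Var}\,Z\le16(N-1)^2$. Then (T3) and \eqref{eq-tail} give
\[
\E Z\le N-1+4(N-1)\sqrt{16\zeta/7}\le M.
\]
Finally, since $\ve{a}_k$ has integer entries, $\gamma|P_k|\le\gamma\|\ve{a}_k\|_1=\E\sum_{i:\rho_i=0}|a_{ki}|\le\E Z$.
\end{proof}

\subsubsection{From weighted to unweighted sums}

\begin{lemma}\label{lem-u}
Let $U^*=\max_{0\le k<K}U_k$ and $r=\sqrt{8M\log(4/\zeta)/\gamma}$. Then $\Pr[U^*(\ve{\rho})>M+r]\le\zeta/4$.
\end{lemma}
\begin{proof}
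The function $\varphi(z)=\min\{1,\max\{0,z\}\}$ is $1$-Lipschitz, and it equals $\iver{z>0}$ on the integers. Condition on the set $D$ of zeros of $\ve{\rho}$. The other coordinates are then independent uniform signs, and
\[
U_k=\sum_{i\in D}\varphi(a_{ki})+\sum_{i\notin D}\rho_i\varphi(a_{ki}).
\]
We apply (T5) with the first sum as offset, and use $\varphi(z)\le|z|$:
\[
\E[U^*\mid D]\le\E\Big[\max_{k<K}\Big(\sum_{i\in D}|a_{ki}|+\ve{a}_k^\top\ve{\rho}\Big)\,\Big|\,D\Big]\le\E[Z\mid D].
\]
So $\E U^*\le M$ by Lemma \ref{lem-z}. Moreover, $U^*$ is a maximum of linear forms in the independent signs $\rho_i+\iver{\rho_i=0}$. It is therefore convex, with Lipschitz constant at most $\max_{k<K}\sqrt{|P_k|}\le\sqrt{M/\gamma}$. Fact (T4) concludes.
\end{proof}

\subsubsection{Combining the estimates}

By the choice of $K$ and Lemma \ref{lem-u}, with probability at least $\zeta/2$ we have
\[
\kappa\le K,\qquad U^*(\ve{\rho})\le M+r,\qquad U^*(-\ve{\rho})\le M+r.
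\]
The sets $P_\kappa$ and $P_{\kappa-1}$ differ in at most one element. On this event we thus have $U_\kappa(\sigma\ve{\rho})\le U_{\kappa-1}(\sigma\ve{\rho})+1\le M+r+1$. Lemma \ref{lem-enc} yields
\[
\log(1/\varepsilon)\le\log(4/\zeta)+(M+1)\log R+r\log R.
\]
Choose $\zeta=1/(16(\Lambda+1)^2)$, and write $\lambda=\log(8\Lambda+8)$ and $Q=\sqrt{c_\gamma(\Lambda+2)\lambda}$. Then
\[
\log(4/\zeta)=2\lambda,\qquad(M+1)\log R\le(1+7\sqrt\zeta)\Lambda\le\Lambda+2,\qquad r\log R=4\sqrt{c_\gamma\lambda M\log R}\le4Q.
\]
Since $c_\gamma\ge2$ and $2\le\lambda\le2(\Lambda+2)$, we have $Q\ge\lambda\ge2$, and so $2\lambda+2\le3Q$. Therefore $\log(1/\varepsilon)\le\Lambda+7Q$. This proves Theorem \ref{th-lower}.

\subsection{Proof of Theorem \ref{th-law}}\label{p-law}

\paragraph{The hard instances} Since $d^*=\infty$, for every $n$ there are $n$ hypotheses of $\cH$ and $2^n$ points on which they take all sign patterns. We identify these with the coordinates and the points of $\{-1,1\}^n$, and let $\cG$ be the set of coordinates. Take a rational $\gamma'\in(\gamma,1)$, and condition the coin distribution with bias $\gamma'$ on the event
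\begin{equation}\label{eq-margin}
y\sum_{i\in[n]}x_i\ge\gamma n.
\end{equation}
The result has rational probabilities, so it is the uniform distribution on some sample $\cS$ with repetitions. By \eqref{eq-margin}, under any reweighting of $\cS$ the average edge of the coordinates is at least $\gamma$. Hence $(\cS,\cG)$ is a $\gamma$-instance. By Hoeffding's inequality, every classifier $f$ satisfies
\begin{equation}\label{eq-cond}
F(f,\cS)\ge\Pr_{\text{coin, bias }\gamma'}[f(\ve{x})\ne y]-\exp\big(-n(\gamma'-\gamma)^2/2\big).
\end{equation}

\paragraph{With clamping} Let $N=N_{\cH}(\gamma,\varepsilon)$. Theorem \ref{th-upper} with $J$ large gives $N\le L/\log R+2$, and $\log R\le\log3$. For the converse, apply Theorem \ref{th-lower} in \eqref{eq-cond}, let $n\to\infty$, and then let $\gamma'$ decrease to $\gamma$. We get $\varepsilon\ge E(N,\gamma)$, that is,
\[
L\le\Lambda+7\sqrt{c_\gamma(\Lambda+2)\log(8\Lambda+8)}.
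\]
As $c_\gamma\le2\log3$, this implies $N\log R=\Lambda\ge L-O(\sqrt{L\log L})$ with an absolute constant.

\paragraph{Without clamping} Boost-by-majority \cite{freund} returns an unweighted majority of $J$ hypotheses with risk at most $(1-\gamma^2)^{J/2}$. Counting its positive votes is overflow-free with $J+1$ levels. This gives the upper bound.

For the lower bound, take $n\ge2N/(1-\gamma)$. Then $\cS$ contains every point obtained from $(1,\dots,1)$ by flipping at most $N$ coordinates. An overflow-free separator has $s_J=b+\frac12\ve{a}^\top\ve{x}$ on $\cS$, with $\ve{a}\in\mathbb{Z}^n$. If $\ve{a}$ had at least $N$ nonzero entries, varying $N$ of those coordinates would give two values of $s_J$ at distance at least $N$, which is impossible. So on $\cS$, the separator agrees with a function of $N-1$ coordinates.

Taking the same limits in \eqref{eq-cond}, $\varepsilon$ is at least the Bayes error of the coin distribution with $N-1$ coordinates and bias $\gamma$. By Chernoff's theorem, this error is $(1-\gamma^2)^{(1+o(1))N/2}$. This proves Theorem \ref{th-law}.

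\subsection{Proof of Theorem \ref{th-vc}}\label{p-vc}

We use the following result of \cite{hwlw}. If a nonempty $\mathcal{C}\subseteq\{-1,1\}^J$ has VC dimension $d$, then there are $\ve{c}\in\mathcal{C}$ and a set of at most $39.3752d^2-3.6330d$ coordinates on which no other element of $\mathcal{C}$ agrees with $\ve{c}$.

Let $\mathcal{C}=\{(h_1(\ve{x}),\dots,h_J(\ve{x})):\ve{x}\in\cX\}$. This set and all its subsets have VC dimension at most $d^*$, and $|\mathcal{C}|\le(J+1)^{d^*}$ by the Sauer--Shelah lemma. We apply the result repeatedly, each time removing the element found. This orders $\mathcal{C}$ as $\ve{c}_1,\ve{c}_2,\dots$, and gives for each $l$ a conjunction of at most $N-1$ conditions that holds at $\ve{c}_l$ and at no later element.

Let the $l$th rule predict $A(\ve{c}_l)$ when this conjunction holds. On a point with pattern $\ve{c}_l$, the first rule to fire is the $l$th. Lemma \ref{lem-rules} gives the first claim. On any $\gamma$-instance, \ada{} reaches zero risk in finitely many rounds, so $N_{\cH}(\gamma,0)\le40d^{*2}$.

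For the lower bound, let $n$ be the largest odd integer not above $d^*$. Take $n$ hypotheses and $2^n$ points on which they take all sign patterns, and label each point by the majority. This is a $\gamma$-instance for $\gamma\le1/n$. Consider the walk \eqref{eq-walk} of an error-free separator with $N'$ levels, and let $k$ be the first step at which any point exits.

Since $W_{k-1}\in[N'-1]$ on the whole cube, $\|\ve{a}_{k-1}\|_1\le N'-2$. So $W_k$ depends on at most $N'-1$ coordinates. Fixing them as in an exiting point determines the prediction. Determining the majority takes at least $(n+1)/2\ge d^*/2$ coordinates, so $N'>d^*/2$.

\subsection{Proof of Theorem \ref{th-length}}\label{p-length}

Condition the coin distribution with bias $2\gamma$ on \eqref{eq-margin}. By Theorem \ref{th-lower} and Hoeffding's inequality, as in \eqref{eq-cond}, every $N$-level separator has error at least $3\varepsilon$ under this distribution. Draw $m=2^d$ independent examples from it. They form a $\gamma$-instance, and on a domain of at most $2^d$ points the coordinates have dual VC dimension at most $d$.

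By the Chernoff bound, a fixed separator has empirical risk at most $\varepsilon$ with probability at most $\exp(-2\varepsilon m/3)$. The two values of a term can be truncated to $[-(N-1),N-1]$ without changing its effect, and short separators can be padded with zero terms. So separators of length at most $J$ define at most $(4nN^2)^{J+1}$ classifiers. If $(J+1)\log(4nN^2)\le\varepsilon m/2$, the union bound gives a sample on which all of them have risk above $\varepsilon$.

\subsection{Proof of Theorem \ref{th-stumps}}\label{p-stumps}

Let $g_i=g_i(x_i)\in\{0,\dots,J\}$ count the stumps on coordinate $i$ that vote $1$. The prediction is $1$ iff $\sum_ig_i\ge\lceil J/2\rceil$.

\paragraph{Additive rules} Let $\ell=\sum_{i\in[d]}\phi_i(g_i)$, where each $\phi_i$ takes values in $\{0,\dots,B\}$. We claim that the test $\ell\ge\tau$ gives a rule of size at most $2(J+d)$ and span $\tau+B$. The stumps cut the $d$ axes into at most $J+d$ intervals. On an interval $[a,a')$ of axis $i$, $\phi_i(g_i)$ has a constant value $z$. For this interval, we add $-z\iver{x_i\ge a'}$ and then $z\iver{x_i\ge a}$. Both are terms over the given stumps, and they are constant for infinite endpoints. After each pair, the partial sum lies in $[0,\ell(\ve{x})]$. In the middle of a pair, it has dropped by at most $B$. This proves the claim.

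By Lemma \ref{lem-rules}, it now suffices to express the vote by polynomially many such rules, of span less than $2d^5$.

\paragraph{Case $J<d^d$} Write each $g_i$ in base $d$, with $r=\lceil\log_d(J+1)\rceil\le d$ digits. Let $D_p\in\{0,\dots,d^2-1\}$ be the sum over $i$ of the $p$th digits. The vector $\ve{D}=(D_1,\dots,D_r)$ determines $\sum_ig_i$, and hence the prediction.

List all $\ve{z}\in\{0,\dots,d^2-1\}^r$ by nonincreasing Euclidean norm. There are $d^{2r}\le d^2(J+1)^2$ of them. For each one, take the rule that fires if $\ve{z}^\top\ve{D}\ge\|\ve{z}\|_2^2$ and makes the prediction associated with $\ve{D}=\ve{z}$. On a point $\ve{x}$, the rule for $\ve{z}=\ve{D}(\ve{x})$ fires. An earlier $\ve{z}$ has $\ve{z}\ne\ve{D}$ and $\|\ve{z}\|_2\ge\|\ve{D}\|_2$, so
\[
2\ve{z}^\top\ve{D}<\|\ve{z}\|_2^2+\|\ve{D}\|_2^2\le2\|\ve{z}\|_2^2,
\]
and its rule does not fire. These are additive rules with $\tau\le rd^4\le d^5$ and $B=d^4$.

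\paragraph{Case $J\ge d^d$} Subtract $\lceil J/2\rceil$ from $g_1$, and let $G_p=\sum_i\lfloor g_i/2^p\rfloor$. The prediction is $\sign(G_0)$, and $2^pG_p\le G_0<2^p(G_p+d)$. So the prediction is $1$ if $G_p\ge0$, and $-1$ if $G_p\le-d$. In either case, we say that scale $p$ decides.

We treat the scales from $P=\lceil\log_2(J+1)\rceil$ down to $0$. Since $|g_i|\le J$, we have $G_P\in[-d,0]$. If scale $p+1$ does not decide, then $2G_{p+1}\le G_p\le2G_{p+1}+d$ gives $G_p\in[-2d+2,d-2]$. So on every point that reaches scale $p$, $G_p$ is one of the $3d$ integers in $(-2d,d]$. It is then determined by the residues of the $d$ numbers $\lfloor g_i/2^p\rfloor$ modulo $3d$.

For each vector of residues for which scale $p$ decides, we add a rule that fires when all $d$ residues match, and makes the corresponding prediction. This is an additive rule with $\tau=d$ and $B=1$. A final rule, with $\tau=0$, predicts $-1$; this is correct because the remaining points have $G_0<0$. Since $(3d)^d\le d^{3d}\le J^3$, there are at most $(P+1)J^3+1$ rules. This proves Theorem \ref{th-stumps}.

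\end{document}
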